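# Provably Transformers Need r-Fold Memory to Compose r Concepts in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (NeurIPS 2024) give an out-of-distribution guarantee for in-context learning: a transformer of logarithmic width, trained on single concepts, also solves tasks built from any conic combination of them. Their $K$ concepts are exactly orthogonal, so $K$ is at most the dimension $d$. We determine how far this guarantee extends to random, nearly orthogonal concepts. Below $K=2d$, two neurons solve every combination at low noise. Above $K=2d$, solving every combination of $r$ concepts takes $\tilde\Theta(rK)$ bits of weights, for $r$ up to $d/\mathrm{polylog}\,K$. This holds although the answer is a single bit, and although $\tilde O(K)$ bits suffice for any test distribution chosen independently of the concepts. The lower bound applies to every architecture and training method. It follows from a general theorem: on its worst combination, a smaller model does no better than on a concept it has never seen. A one-layer transformer learned from $O(K\log K)$ single-concept prompts matches the bound up to logarithms.

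## 1 Introduction

Language models appear to encode concepts as nearly orthogonal directions, with more concepts than dimensions [2]. Reizinger et al. [3] ask whether latent geometry can explain out-of-distribution (OOD) generalization. Bu et al. [1] give a positive answer in a model of in-context learning (ICL). Each concept has a positive and a negative word, with corresponding labels, and the transformer must output the sign of a query. Their Proposition 1 states that training on single concepts suffices for all tasks whose features lie in the conic hulls of the training features. Combining more concepts requires no extra width.

That analysis uses exact orthogonality. Random vectors seem a harmless substitute, since their cosines are $O(\sqrt{\log K/d})$ even when $K\gg d$.

> **Essential Question.** When concepts outnumber dimensions, how large must a model be to solve every task composed of $r$ learned concepts?

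Our contributions are as follows.

1. **A lower bound for all models.** If $K\ge(2+\epsilon)d$, a model needs $\tilde\Omega(rK)$ bits before knowledge of the concepts improves its worst-case risk on $r$-fold combinations. Any smaller model is nearly at chance on one of the OOD tasks of [1].
2. **A matching transformer.** The architecture of [1], with hidden biases and width $\tilde O(rK/d)$, solves all these tasks after seeing only single concepts.
3. **The scope of the obstruction.** The factor $r$ disappears when $K\le(2-\epsilon)d$. It also disappears when the test tasks are drawn independently of the concept vectors.

## 2 Related Work

**Theory of OOD In-Context Learning.** The guarantees in [1,4] assume orthogonal features. Vural et al. [5] study recall with non-orthogonal embeddings. Uselis et al. [6] derive constraints on geometry and dimension from compositional generalization with linear readouts. We fix the geometry and bound the size of an arbitrary predictor.

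**Computation in Superposition.** Hänni et al. [7] construct networks that compute on superposed features. Adler and Shavit [8] prove that computing $K$ output features takes $\Omega(K\log K)$ bits for several families of problems. We use their notion of model size. Their bound already holds with two active features and does not grow with that number. Garg, Kleinberg and Peng [9] show that linear recovery of $r$ active features needs dimension $\tilde\Omega(r^2)$. Our bound concerns a single output bit and allows any readout.

**Memorization and Robustness.** The value $2d$ is Cover's capacity of a hyperplane [10]. Beyond it, networks memorize $K$ points with about $K$ parameters by assigning groups of points to neurons [11], an idea our constructions reuse. The closest result in spirit is the law of robustness of Bubeck and Sellke [12], whose combination of Gaussian concentration and a union bound over models we adopt. In our normalization, their bound for $\Lambda$-Lipschitz functions is of order $K/\Lambda^2$. Ours grows with $r$ and loses only a logarithm in $\Lambda$. Our sampling step is a form of Maurey's empirical method [13].

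## 3 Problem Setup

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1_k$ is a coordinate vector, and $\mathbf 1_G$ is the indicator vector of a set. The vector $g$ is standard Gaussian. Constants $c,C>0$ depend at most on $\epsilon\in(0,1]$. Tildes hide powers of $\log(KL/\sigma)$, where $L$ is the context length and $\sigma$ the noise level.

### 3.1 Data Distribution

Words and labels lie in $\mathbb R^d\oplus\mathbb R^{d'}$, and $\Pi$ projects onto the first block. As in [1], concept $k\in[K]$ has word features $\mathbf a_k\pm\mathbf b_k$ and label features $\mathbf c_k\pm\mathbf d_k$. Our $K$ is their $K_1$.

**Definition 1 (Superposed Word Model).** The vectors $\mathbf b_k,\mathbf d_k$ are independent $\mathcal N(0,I_d)$ vectors in the first block. They form the columns of the *dictionaries* $B,D\in\mathbb R^{d\times K}$. The vectors $\mathbf a_k,\mathbf c_k$ are arbitrary fixed vectors in the second block.

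**Definition 2 (Composite Prompt Distribution).** Let
$$\mathcal A_r=\{\alpha\in[0,\infty)^K:\ |\mathrm{supp}\,\alpha|\le r,\ 1\le\|\alpha\|^2\le2\}.$$
A *task of order $r$* is a pair $(\mathbf b^*,\mathbf d^*)=(B\alpha,D\beta)$ with $\alpha,\beta\in\mathcal A_r$. Draw signs $e_1,\dots,e_L,e$ uniformly, subject to $e_l=e$ for some $l$. The prompt $S$ consists of
$$x_l=\mathbf a^*+e_l\mathbf b^*+\xi_l,\qquad y_l=\mathbf c^*+e_l\mathbf d^*+\xi_l'\quad(l\le L),\qquad x_{L+1}=\mathbf a^*+e\,\mathbf b^*+\xi_{L+1},$$
and its label is $e$. The noise vectors are independent $\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$. The vectors $\mathbf a^*,\mathbf c^*$ are any fixed vectors in the second block.

A training prompt has $\alpha=\beta=\mathbf 1_k$ for a uniformly random $k$. For suitable $\mathbf a^*,\mathbf c^*$ and $r\le cd/\log K$, the test tasks are with high probability a subfamily of those described in [1, Proposition 1]. They are the ones with sparse coefficients and only the shared concept active.

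### 3.2 Transformer Model

A *predictor* $f$ is a measurable map from prompts to $\{\pm1\}$. For $x=(\mathbf b^*,\mathbf d^*)\in\mathbb R^{2d}$, its error is $R_f(x)=\mathbb P(f(S)\ne e)$.

An *$N$-bit model* is a family of at most $2^N$ predictors, fixed before the dictionaries are drawn. The member that is used may depend on the dictionaries in any way. This covers any architecture whose weights occupy $N$ bits, with any amount of training.

Our upper bounds use the sign of
$$F(S)=\sum_{i=1}^m\pm\,\mathrm{ReLU}(\langle w_i,o\rangle-\tau_i),\qquad o=\sum_{l=1}^Lp_l\,\Pi y_l,\qquad p=\mathrm{softmax}\big((x_l^\top\Pi x_{L+1})_{l\le L}\big).\tag{1}$$
This is the transformer of [1] with $W_Q=W_K=\Pi$ and with biases $\tau_i$. A constant coordinate in the labels would supply the biases.

## 4 Theoretical Results

**Condition 1.** Let $\Lambda\ge1$, $\delta\in(0,1/2]$ and $\ell=\log(2r\Lambda/\delta)$. For a sufficiently small $c=c(\epsilon)$,
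$$K\ge(2+\epsilon)d\qquad\text{and}\qquad \ell^2/c\le r\le K.$$

**Theorem 1 (Small models treat some combination as unseen).** Assume Condition 1. Let $\mathcal H$ be a fixed family of at most $\exp(c\,rK/\ell)$ functions $\mathbb R^{2d}\to[0,1]$, each $\Lambda$-Lipschitz. With probability at least $1-e^{-cK}$ over the dictionaries, every $H\in\mathcal H$ satisfies
$$\max_{\alpha,\beta\in\mathcal A_r}H(B\alpha,D\beta)\ \ge\ \mathbb E\,H(g)-\delta .$$

If $H$ is a model's risk as a function of the task, then $\mathbb EH(g)$ is its risk on a fresh concept. The theorem does not restrict the kind of output or loss. For the 0-1 loss, the prompt noise makes every risk Lipschitz.

**Corollary 1 (Lower bound for OOD ICL).** Assume Condition 1 with $\Lambda=L/\sigma$, and fix an $N$-bit model with
$$N\le\frac{c\,rK}{\log(2rL/(\sigma\delta))}.$$
With probability at least $1-e^{-cK}$, each of its predictors has error at least $1/2-\delta$ on some task of order $r$.

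For $r<\ell^2/c$, an elementary bound of $K/2$ bits is within logarithms of the same formula. The corollary also extends to polynomially bounded real weights with an inverse-polynomial margin. Appendix C.4 proves both statements.

**Theorem 2 (Matching transformer).** Let $K\ge d\ge C$ and $r\le cd/\log^2K$. From $T=\lceil2K\log K\rceil$ labeled training prompts, one can compute a transformer (1) of width $O(rK\log^4K/d)$, stored in $O(rK\log^4K)$ bits, with the following property. With probability at least $1-C/K-CTLe^{-cd}$, its error on every task of order $r$ is at most
$$K^{-r}+CLe^{-cd}.$$
If the dictionaries are given, both factors $\log^4K$ improve to $\log^2K$, and $r\le cd/\log K$ suffices.

The optimal size is therefore $\tilde\Theta(rK)$ bits. The range of $r$ is also nearly the largest possible. Above $2d$, the origin lies in the convex hull of each dictionary with high probability. Carathéodory's theorem then gives a task of order $d+1$ with $\mathbf b^*=\mathbf d^*=0$.

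The next two results show that the lower bound needs both $K>2d$ and the worst case over tasks.

**Proposition 1 (Below capacity).** Let $K\le(2-\epsilon)d$. With probability at least $1-Ce^{-cd}$, some transformer (1) with two neurons and no biases has error at most $\exp(-cd/(K\sigma^2))+CLe^{-cd}$ on every task of every order.

**Proposition 2 (Fixed test distributions).** Let $K\ge d\ge C$ and $r\le cd/\log^2K$. A randomized construction from the dictionaries gives a transformer (1) of width $O(K\log^4K/d)$, stored in $\tilde O(K)$ bits, with the following property. For each fixed $\alpha,\beta\in\mathcal A_r$, its error, averaged over the dictionaries and the construction, is at most $C/K^2+CLe^{-cd}$.

**Remark (Comparison with Related Work).** For representing a solution, the orthogonality in [1] can be relaxed at no cost in width up to $K=2d$, and no further. At $K=3d$ all cosines tend to zero, yet a head of logarithmic width and precision in (1) handles only polylogarithmic order. Proposition 2 shows that a benchmark of randomly sampled combinations need not detect this failure.

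## 5 Proof Idea

### 5.1 A Hitting Problem

Fix $H$. The set where $H$ is nearly at least its mean has noticeable Gaussian measure, and we want a sparse conic combination close to it. To survive a union bound over $\mathcal H$, the search must fail with probability $e^{-\tilde\Omega(rK)}$. Trying each of the $K$ concepts gives only $e^{-O(K)}$. By Proposition 2, drawing coefficients from a fixed distribution does not work either.

### 5.2 Steering and Sampling

Above $2d$, every short vector $v$ equals $D\pi$ for a well-spread probability vector $\pi$. This property does not involve $H$, so its failure probability is paid only once. The normalized sum of $n$ concepts sampled from $\pi$ is $\sqrt n\,v$ plus a fluctuation.

Consider the distance from the fluctuation to a target set, averaged over the sample. As a function of the dictionary, it is $O(K^{-1/2})$-Lipschitz. It therefore exceeds a small multiple of $\sqrt n$ with probability only $e^{-\Omega(nK)}$.

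### 5.3 Geometric Correction

One round can thus steer by $\rho\sqrt n$, for a constant $\rho$, while missing its target by at most half as much. A second round at half the scale cancels the miss, and so on. The targets are defined backwards so that they absorb the fluctuations of later rounds. After $O(\ell)$ rounds of $n\asymp r/\ell$ concepts, the miss is negligible.

### 5.4 The Matching Head

Each weight vector is a sum of about $d/r$ training labels. Interference from any $r$ concepts is then small in Euclidean norm on every set of $r$ neurons. A thresholded, roughly quadratic activation removes it, whatever the coefficients are.

## 6 Conclusion

The conic OOD property of [1] can be realized by two neurons up to Cover's capacity. Beyond it, composing $r$ concepts takes $r$ times the memory needed to store their signs, up to logarithms. It remains open whether the logarithms can be removed, and whether end-to-end SGD reaches the optimal width.

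## References

1. D. Bu, W. Huang, A. Han, A. Nitanda, T. Suzuki, Q. Zhang, H.-S. Wong. Provably transformers harness multi-concept word semantics for efficient in-context learning. NeurIPS, 2024.
2. N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.
3. P. Reizinger et al. Position: Understanding LLMs requires more than statistical generalization. ICML, 2024.
4. H. Li, M. Wang, S. Lu, X. Cui, P.-Y. Chen. How do nonlinear transformers learn and generalize in in-context learning? ICML, 2024.
5. N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923.
6. A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264.
7. K. Hänni, J. Mendel, D. Vaintrob, L. Chan. Mathematical models of computation in superposition. 2024.
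8. M. Adler, N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318.
9. N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
10. T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.
11. E. Baum. On the capabilities of multilayer perceptrons. J. Complexity, 1988.
12. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
13. G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.
14. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
15. Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
16. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

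## Appendix A: Limitations

The lower bound assumes Gaussian dictionaries and positive noise, although inverse-polynomial noise is enough. Its hard tasks have unequal coefficients, as [1] permits. It does not cover unbounded real weights. The upper bounds concern the prompts of Definition 2, in which no further concepts are active. The learner in Theorem 2 is a one-pass summation rule and differs from the SGD algorithm of [1].

## Appendix B: Preliminary Lemmas

We use three published facts.

**(F1) Concentration [14].** If $\Phi$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,\Phi\le\lambda^2$. Each tail $\mathbb P(\pm(\Phi-\mathbb E\Phi)\ge u)$ is at most $e^{-u^2/(2\lambda^2)}$.

**(F2) Gordon's inequality [15].** Let $G$ be a standard Gaussian matrix, and let $U,V$ be compact sets of unit vectors. Then
$$\mathbb E\min_{u\in U}\max_{v\in V}u^\top Gv\ge w(V)-w(U),\qquad w(V):=\mathbb E\max_{v\in V}\langle g,v\rangle .$$

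The min-max is 1-Lipschitz in $G$. By (F1), $\sqrt d-1\le w(S^{d-1})\le\sqrt d$. The nonnegative part $S_+^{k-1}$ of the sphere satisfies
$$\sqrt{k/2}-2\le w(S_+^{k-1})\le\sqrt{k/2}.$$
Indeed, $\|g_+\|$ has second moment $k/2$ and variance at most 1. It equals the maximum unless all coordinates are negative, a case that lowers the mean by at most 1.

**(F3) Singular values [16].** For $k\le d$, the singular values of a $d\times k$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt k+u)$, except with probability $2e^{-u^2/2}$.

Consequently, let $G$ have $d$ rows, let $V$ be a fixed subspace of dimension at most $k$, and suppose $\zeta=(\sqrt k+u)/\sqrt d\le1$. With the same probability,
$$|\langle Gx,Gy\rangle/d-\langle x,y\rangle|\le3\zeta\|x\|\|y\|\qquad(x,y\in V).\tag{2}$$

**Lemma 1 (Attention).** In (1), $e\,o=t\,\mathbf d^*+\sigma'Z$. Here $|t|\le1$ and $\sigma'\le\sigma$ are functions of the signs and words, and $Z\sim\mathcal N(0,I_d)$ is independent of these. If $\|\mathbf b^*\|^2\ge\kappa d$, then $t\ge0.9$ except with probability $CLe^{-cd}$, with constants depending on $\kappa$.

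*Proof.* Take $t=e\sum_lp_le_l$ and $\sigma'=\sigma\|p\|$. The first claim holds because the label noise is independent of the signs and words.

Score $l$ equals $e_le\|\mathbf b^*\|^2$ plus three noise terms. By Gaussian and Bernstein tail bounds, all these terms are at most $\|\mathbf b^*\|^2/6$ in absolute value, except with probability $CLe^{-cd}$. Every matching score then exceeds every other score by $\kappa d$, so $t\ge1-2Le^{-\kappa d}$. If this is below $0.9$, the claimed probability bound is vacuous. ∎

## Appendix C: The Lower Bound

### C.1 Steering

Given $\rho>0$, call a probability vector $\pi\in\mathbb R^K$ *flat* if $\|\pi\|_\infty\le1/(\rho K)$. Put $\theta=\rho/18$.

For each $U\subset[K]$, partition $[0,1/(\rho K)]^K$ into cubes of side at most $\theta/K$. From each cube that contains a flat vector vanishing on $U$, choose one. The resulting set $\mathcal P_U$ is deterministic and has at most $\lceil1/(\rho\theta)\rceil^K$ elements.

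**Lemma 2.** There is $\rho=\rho(\epsilon)\in(0,1)$ such that, for $K\ge(2+\epsilon)d$, the following holds with probability at least $1-Ce^{-cK}$. For all $|U|\le\rho K$ and $\|v\|\le\rho$, some $\pi\in\mathcal P_U$ satisfies $\|D\pi-v\|\le3\theta$.

*Proof.* Define $\kappa$ by $4\kappa=2^{-1/2}-(2+\epsilon)^{-1/2}$. We may assume $K\ge4/\kappa^2$. Choose $\rho\le\kappa^2$ so small that $\binom K{\lfloor2\rho K\rfloor}\le e^{\kappa^2K/4}$ for all $K$.

For a set $I$ of $K-\lfloor2\rho K\rfloor$ columns, (F2) gives
$$\mathbb E\min_{\|u\|=1}\ \max_{z\in S_+^{|I|-1}}u^\top D_Iz\ \ge\ \sqrt{K/2}-\sqrt{\rho K}-2-\sqrt d\ \ge\ 2\kappa\sqrt K .$$
By (F1) and a union bound, all these min-max values are at least $\kappa\sqrt K$, except with probability $e^{-\kappa^2K/4}$. By (F3), we may also assume $\|D\|_{\rm op}\le3\sqrt K$.

Every unit vector $u$ now has more than $2\rho K$ indices with $\langle u,\mathbf d_k\rangle\ge\rho$. Otherwise some $I$ avoids them all, and then $u^\top D_Iz\le\rho\|z\|_1<\kappa\sqrt K$ for every $z$.

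At least $\rho K$ of these indices lie outside $U$, and the uniform distribution on those is flat. So the compact convex set $\{D\pi:\pi\text{ flat},\ \pi_U=0\}$ has support function at least $\rho$ in every unit direction. It therefore contains $v$. Replacing $\pi$ by the representative of its cube moves $D\pi$ by at most $3\sqrt K\cdot\theta/\sqrt K$. ∎

### C.2 Sampling

For a pair $z=(z^1,z^2)$ of vectors in $\mathbb R^K$, write $\mathbf Az=(Bz^1,Dz^2)$. Let $c_0=(\rho\theta/16)^2$.

**Lemma 3.** Fix an integer $1\le n\le c_0K$, a pair $\pi$ of flat vectors, and a closed set $E\subset\mathbb R^{2d}$ with $\mathbb P(g\in E)\ge e^{-\theta^2n/8}$. Except with probability $e^{-\rho\theta^2nK/2}$, there is a pair $\nu$ of nonnegative integer vectors such that, for $i=1,2$,
$$\mathrm{supp}\,\nu^i\subset\mathrm{supp}\,\pi^i,\qquad\|\nu^i\|_1=n,\qquad n\le\|\nu^i\|^2\le2n,$$
and
$$\mathrm{dist}\big(\mathbf A(\nu-n\pi)/\sqrt n,\ E\big)\le4\theta\sqrt n .$$
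This event depends only on the columns in the supports of $\pi$.

*Proof.* Draw $\nu^i\sim\mathrm{Multinomial}(n,\pi^i)$ independently of the dictionaries. Put $z=(\nu-n\pi)/\sqrt n$ and
$$\Phi(B,D)=\mathbb E_\nu\,\mathrm{dist}(\mathbf Az,E).$$

*Lipschitz constant.* We have $\mathbb E\,z^iz^{i\top}\preceq\mathrm{diag}(\pi^i)\preceq I/(\rho K)$. Hence
$$|\Phi(B,D)-\Phi(B',D')|^2\le\mathbb E_\nu\|(\mathbf A-\mathbf A')z\|^2\le\frac{\|B-B'\|_F^2+\|D-D'\|_F^2}{\rho K}.$$

*Mean.* Expand
$$\|z^i\|^2-1=\big(\|\nu^i\|^2/n-1\big)-2\langle\nu^i,\pi^i\rangle+n\|\pi^i\|^2 .$$
The three quantities being added or subtracted are nonnegative. Their means are $(n-1)\|\pi^i\|^2$, $2n\|\pi^i\|^2$ and $n\|\pi^i\|^2$. Since $\|\pi^i\|^2\le1/(\rho K)$,
$$\mathbb E\big|\|z^i\|-1\big|\le\mathbb E\big|\|z^i\|^2-1\big|\le4n/(\rho K).$$

For fixed $\nu$, the vector $\mathbf Az$ has the law of $(\|z^1\|g^1,\|z^2\|g^2)$, where $g=(g^1,g^2)$. The lower tail in (F1) gives $\mathbb E\,\mathrm{dist}(g,E)\le\sqrt{2\log(1/\mathbb P(g\in E))}\le\theta\sqrt n/2$. Using $d\le K$ and $n\le c_0K$, we get
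$$\mathbb E\Phi\le\frac{\theta\sqrt n}2+\frac{8n\sqrt d}{\rho K}\le\theta\sqrt n .$$

*Conclusion.* By (F1), $\Phi\le2\theta\sqrt n$ except with the stated probability. On this event, Markov's inequality shows that the distance exceeds $4\theta\sqrt n$ with $\nu$-probability at most $1/2$. It also shows that $\|\nu^i\|^2>2n$ has probability at most $n/(\rho K)\le1/8$ for each $i$. Some $\nu$ avoids all three events. ∎

### C.3 Proof of Theorem 1

**Parameters.** Set
$$J=\lceil\log_2(4\sqrt r\Lambda/\delta)\rceil,\qquad n=\lfloor c_0r/\ell\rfloor,\qquad\eta=\delta/(4J),\qquad s_j=s\,2^{-j},$$
where $s\le2$ is chosen so that $\sum_{j=1}^Js_j^2=1$. Taking $c$ small in Condition 1 makes $r$, $K$ and $n/\ell$ larger than any prescribed constant. In particular,
$$J\le2\ell\le2\sqrt K,\qquad nJ\le\rho r,\qquad \frac{c_0r}{2\ell}\le n\le c_0K,\qquad\log(1/\eta)\le2\ell\le\theta^2n/8 .$$

**Targets.** Fix $H\in\mathcal H$ and let $E_J=\{x:H(x)\ge\mathbb EH(g)-\delta/2\}$. Since $0\le H\le1$, we have $\mathbb P(g\in E_J)\ge\delta/2$. Define backwards
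$$E_{j-1}=\{y:\ \mathbb P(y+s_jg\in E_j)\ge\eta\}.$$
These sets are deterministic. They are closed because Gaussian convolutions are continuous.

Let $X_j=\sum_{i\le j}s_ig_i$, with independent standard Gaussians $g_i$. Then
$$\mathbb P(X_j\in E_j)\le\mathbb P(X_{j-1}\in E_{j-1})+\eta .$$
Since $X_J$ is standard Gaussian and $J\eta<\delta/2$, it follows that $0\in E_0$ and that no $E_j$ is empty.

**A good event for all models and histories.** A *history* before round $j\le J$ is a sequence $\nu_1,\dots,\nu_{j-1}$ of pairs of nonnegative integer vectors, each vector having sum $n$. Over all $j$ there are at most $K^{2nJ}$ histories.

Fix $H$ and a history. Let $U^1,U^2$ be the sets of columns of $B,D$ that it uses. Each has size at most $nJ\le\rho K$. Define
$$x_{j-1}=\sum_{i<j}s_i\mathbf A\nu_i/\sqrt n .$$
Let $y$ be the lexicographically first nearest point of $E_{j-1}$ to $x_{j-1}$, and put $E=(E_j-y)/s_j$. Then $\mathbb P(g\in E)\ge\eta$, and $E$ depends only on the used columns.

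Fix also $\pi\in\mathcal P_{U^1}\times\mathcal P_{U^2}$. Conditionally on the used columns, those in the supports of $\pi$ are still independent standard Gaussians. So Lemma 3 applies to $(\pi,E)$. The probability that its conclusion fails for some $H$, some history and some $\pi$ is at most
$$\exp\Big(\frac{2c}{c_0}nK+4n\sqrt K\log K+2K\log\Big\lceil\frac1{\rho\theta}\Big\rceil-\frac{\rho\theta^2}2nK\Big)\le e^{-\rho\theta^2nK/4},$$
because $c$ is small and $n,K$ are large.

Assume that no such failure occurs, and that Lemma 2 holds for both dictionaries. For small $c$, this has probability at least $1-e^{-cK}$.

**Building the task.** Fix any $H\in\mathcal H$. We choose $\nu_1,\dots,\nu_J$ so that
$$\mathrm{dist}(x_j,E_j)\le\rho\sqrt n\,s_{j+1}.\tag{3}$$
This holds for $x_0=0$.

Suppose it holds for $j-1$, and take $y,E$ as above. The vector $v=(y-x_{j-1})/(s_j\sqrt n)$ has norm at most $\rho$. Applying Lemma 2 to each block gives $\pi\in\mathcal P_{U^1}\times\mathcal P_{U^2}$ with $\|\mathbf A\pi-v\|\le5\theta$. Take $\nu_j$ from Lemma 3, and let $z=(\nu_j-n\pi)/\sqrt n$. Then
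$$x_j=(y+s_j\mathbf Az)+s_j\sqrt n\,(\mathbf A\pi-v).$$
The first term is within $4\theta s_j\sqrt n$ of $E_j$, and the second has norm at most $5\theta s_j\sqrt n$. Since $9\theta s_j=\rho s_{j+1}$, this proves (3).

Finally, let $(\alpha,\beta)=\sum_{j\le J}s_j\nu_j/\sqrt n$, so that $x_J=(B\alpha,D\beta)$. Both vectors are nonnegative, with at most $nJ\le r$ nonzero entries. Different rounds use disjoint columns, so $\|\alpha\|^2,\|\beta\|^2\in[1,2]$. By (3),
$$\mathrm{dist}(x_J,E_J)\le\sqrt r\,2^{-J}\le\delta/(4\Lambda).$$
Hence $H(x_J)\ge\mathbb EH(g)-\delta$. ∎

**Remark.** If one requires $\alpha=\beta$, stack $B$ and $D$ into a single $2d\times K$ matrix. The same proof with one block gives the theorem for $K\ge(4+\epsilon)d$.

### C.4 Proof of Corollary 1 and Its Extensions

Given the signs, the prompt is Gaussian with covariance $\sigma^2I$. Changing the task from $x$ to $x'$ moves its mean by at most $\sqrt{L+1}\,\|x-x'\|$. By Pinsker's inequality, $R_f$ is Lipschitz with constant $\sqrt{L+1}/(2\sigma)\le L/\sigma$.

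Negating $x$ and all the signs preserves the prompt and reverses its label. Thus $R_f(x)+R_f(-x)=1$, and $\mathbb ER_f(g)=1/2$. Apply Theorem 1 to the functions $R_f$. ∎

**Small orders.** The same symmetry gives $\mathbb P(R_f(g)<1/2)\le1/2$. A fixed predictor therefore beats chance on all $K$ single-concept tasks with probability at most $2^{-K}$. A model with $N\le K/2$ contains such a predictor with probability at most $2^{-K/2}$.

**Real weights.** Let $F_\vartheta$ have parameters $\vartheta\in[-W,W]^P$, with $W\ge2$. Assume $|F_\vartheta(S)-F_{\vartheta'}(S)|\le W\|\vartheta-\vartheta'\|_\infty$ whenever $\|S\|\le W$. Suppose that some $\vartheta$ satisfies, on every task of order $r$,
$$\mathbb P\big(\|S\|\le W,\ eF_\vartheta(S)\ge1/W\big)\ge2/3 .$$
Rounding to a grid of mesh $1/(2W^2)$ gives a predictor with error at most $1/3$ on all these tasks. It belongs to a fixed $O(P\log W)$-bit model. Corollary 1 with $\delta=1/8$ shows that this has probability at most $e^{-cK}$ unless $P\log W=\Omega(rK/\ell)$.

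## Appendix D: The Upper Bounds

### D.1 Proof of Theorem 2

**Training data.** Let $\omega=15\sqrt{r\log K/d}$, which is at most $1/2$. Apply (2) to all $r$-dimensional coordinate subspaces, with $u^2=8r\log K$. Except with probability $2/K$, this gives $\|B\alpha\|^2\ge d/2$ for all $\alpha\in\mathcal A_r$.

Let training prompt $j$ have concept $k_j$. By Lemma 1, its attention output multiplied by its label is
$$v_j=t_j\mathbf d_{k_j}+\sigma_jZ_j .$$
Lemma 1 and a Chernoff bound give two further properties, except with probability $C/K+CTLe^{-cd}$. All $t_j$ are at least $0.9$, and every concept occurs between $1$ and $Q=\lceil18\log K\rceil$ times.

Condition on $B$ and on all $(k_j,t_j,\sigma_j)$. The matrix $G=[D,Z_1,\dots,Z_T]$ remains standard Gaussian. If the dictionaries are given, use instead $T=K$, $v_j=\mathbf d_j$ and $Q=1$.

**The head.** Split $[T]$ into $M=\lceil T/n\rceil\le K^2$ batches $G_i$ of size at most
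$$n=\lfloor10^{-6}d/(Qr\log K)\rfloor\ge1 .$$
Set
$$w_i=\frac1d\sum_{j\in G_i}v_j=\frac{Gu_i}d,\qquad u_i=\sum_{j\in G_i}(t_j\mathbf 1_{k_j}+\sigma_j\mathbf 1_{K+j}).$$
By Cauchy–Schwarz, $\|\sum_i\lambda_iu_i\|^2\le(Q+1)n\|\lambda\|^2$ for all $\lambda$.

Let $\tau=1/(20\sqrt r)$, and define
$$\psi(s)=\sum_{h\ge0:\ 2^h\tau\le1}2^h\tau\,\mathrm{ReLU}(s-2^h\tau),\qquad F(S)=\sum_{i\le M}\big[\psi(\langle w_i,o\rangle)-\psi(-\langle w_i,o\rangle)\big].$$
This has the form (1), with width $O(M\log2r)$.

The function $\psi$ is nondecreasing, 2-Lipschitz, and zero on $(-\infty,\tau]$. Summing the thresholds below $s$ gives $\psi(s)\le2s^2$. For $2\tau\le s\le1$, some threshold lies in $(s/4,s/2]$. Hence $\psi(s)\ge\min(s,1)^2/8$ for all $s\ge2\tau$.

**Interference.** Consider the subspaces spanned by at most $r$ of the $u_i$ and $r$ of $\mathbf 1_1,\dots,\mathbf 1_K$. They are covered by $K^{3r}$ subspaces of dimension at most $2r$. Apply (2) with $u^2=8r\log K$. Except with probability $2K^{-r}$, it holds for $G$ on all of them, with $3\zeta\le\omega$.

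Now fix any task of order $r$, pad $\beta$ with zeros, and draw a test prompt. By Lemma 1 and (F1), the following hold except with probability $K^{-r}+CLe^{-cd}$:

- $t\ge0.9$ and $\|Z\|\le2\sqrt d$;
- the projection of $Z$ onto the span of any $r$ or fewer of the $w_i$ has norm at most $4\sqrt{r\log K}$.

Write $z_i=e\langle w_i,o\rangle=t\langle u_i,\beta\rangle+\Delta_i$. Let $\lambda$ be a unit vector supported on a set $I$ with $|I|\le r$, and put $\bar u=\sum_i\lambda_iu_i$. Then
$$\sum_i\lambda_i\Delta_i\le\omega\|\bar u\|\|\beta\|+\frac{\sqrt{2d}\,\|\bar u\|\cdot4\sqrt{r\log K}}d\le2\omega\sqrt{2Qn}\le\frac1{20}.$$
Thus $\|\Delta_I\|\le1/20$ whenever $|I|\le r$. In particular, fewer than $r$ of the $|\Delta_i|$ exceed $\tau$. Since $\langle u_i,\beta\rangle\ge0$,
$$\sum_i\psi(-z_i)\le\sum_{|\Delta_i|>\tau}2\Delta_i^2\le\frac1{200}.$$

**Signal.** For each $k\in\mathrm{supp}\,\beta$, choose one training prompt with concept $k$. Let $I$ index the batches containing these prompts, so $|I|\le r$. Nonnegativity gives
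$$\sum_{i\in I}t^2\langle u_i,\beta\rangle^2\ge0.9^4\|\beta\|^2\ge0.81^2 .$$
Let $\tilde z_i=z_i$ if $z_i\ge2\tau$, and $\tilde z_i=0$ otherwise. Then $0\le t\langle u_i,\beta\rangle\le\tilde z_i+2\tau+|\Delta_i|$. It follows that $\|\tilde z_I\|\ge0.81-0.1-0.05=0.66$. Therefore
$$eF(S)\ge\frac{\min(1,\|\tilde z_I\|^2)}8-\frac1{200}>\frac1{25}.$$

**Precision and size.** We have $\|w_i\|\le1$ and $\|o\|\le4\sqrt d$. Round the entries of the $w_i$ to multiples of $K^{-4}$. This changes each $z_i$ by at most $4K^{-3}$, and changes $F$ by at most $16/K<1/25$. The head thus takes $O(Md\log K)$ bits. Since $M=O(TQr\log K/d)$, both sets of size bounds follow. ∎

### D.2 Proof of Proposition 1

By (F2),
$$\mathbb E\min_{v\in S_+^{K-1}}\|Dv\|\ge\sqrt d-1-\sqrt{K/2}.$$
So, by (F1), there is $\kappa=\kappa(\epsilon)>0$ such that, with probability at least $1-Ce^{-cd}$, both $\|Bv\|$ and $\|Dv\|$ are at least $\kappa\sqrt d\,\|v\|$ for all $v\ge0$.

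The convex hull of the $\mathbf d_k$ is then at distance at least $\kappa\sqrt{d/K}$ from the origin. Hence some unit vector $w$ has $\langle w,\mathbf d_k\rangle\ge\kappa\sqrt{d/K}$ for all $k$. Since $\|\beta\|_1\ge1$, the same bound holds for $\langle w,D\beta\rangle$.

Take $F=\mathrm{ReLU}(\langle w,o\rangle)-\mathrm{ReLU}(-\langle w,o\rangle)=\langle w,o\rangle$. Lemma 1 and a Gaussian tail bound finish the proof. ∎

### D.3 Proof of Proposition 2

Let $h=1+\lfloor\log_2r\rfloor$. For each power of two $s\le r$, draw a uniformly random set $R_s$ of $\min(K,\lceil2K\log K/s\rceil)$ concepts. Split it into groups of size at most $n_s=\lfloor c_1d/(sh\log K)\rfloor\ge1$, where $c_1$ is a small constant.

For each group $G$ at level $s$, add to the head
$$\mathrm{ReLU}(\langle w_G,o\rangle-\tau_s)-\mathrm{ReLU}(-\langle w_G,o\rangle-\tau_s),\qquad w_G=D\mathbf 1_G/d,\qquad\tau_s=\frac1{4\sqrt{sh}}.$$
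The number of groups is $\sum_s\lceil|R_s|/n_s\rceil=O(K\log^4K/d)$, and it is also at most $K^2$.

Fix $\alpha,\beta$, and sort the entries of $\beta$ in decreasing order. Since $1\le\|\beta\|^2\le\sum_ss\beta_{(s)}^2$, some level $s$ has $\beta_{(s)}\ge4\tau_s$. The set $R_s$ contains one of the $s$ largest entries, except with probability $K^{-2}$.

For every group, apply (2) to $\mathrm{span}(\mathbf 1_G,\beta)$ with $u^2=8\log K$, and apply a Gaussian tail bound to $\langle w_G,Z\rangle$. Lemma 1 applies because $\|B\alpha\|^2\ge d/2$ except with probability $e^{-cd}$. So, except with probability $C/K^2+CLe^{-cd}$, we have $t\ge0.9$ and, for all groups at all levels,
$$|e\langle w_G,o\rangle-t\langle\mathbf 1_G,\beta\rangle|\le C\sqrt{n_s\log K/d}\le\tau_s/2 .$$

No neuron of the wrong sign fires. The group containing the large entry has $e\langle w_G,o\rangle\ge3\tau_s$, so the prediction is correct. The slack of $\tau_s/2$ permits the same rounding as in D.1, which gives $\tilde O(K)$ bits. ∎
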